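\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\toD}{\xrightarrow{\ D\ }}
\newcommand{\toP}{\xrightarrow{\ P\ }}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Spectral norm across the critical tail index]{On the spectral norm of large linearly filtered random matrices across the critical tail index}
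\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a $p\times n$ matrix obtained by passing iid regularly varying noise through a suitably summable two dimensional filter. We determine the limit distributions of the spectral norm of the centered matrix $XX^\T$. The tail index may be any $\alpha>0$, and the filter need not factorize. The dimension $p\to\infty$ grows at most polynomially in $n$; for $\alpha=4$ it must also grow somewhat faster than the truncated fourth moment of the noise. When the largest noise variables and the bulk of the spectrum contribute on the same scale, the limit is a nonlinear function of a Fr\'echet variable, given by an integral equation. For tails of the form $\gamma x^{-4}$ and a finite limit of $p/n$, it has an atom at the spectral edge. The mass of this atom is at least $e^{-\gamma}$, the value for independent entries, and it is strictly larger whenever the entries are correlated.
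\end{abstract}
\maketitle

\section{Introduction and main result}

The largest eigenvalue of a large sample covariance matrix can arise in two ways. Under light tails it is a collective effect of all entries and lies at the edge of the limiting spectrum \cite{YBK,CP,PS}. Under regularly varying tails with index $\alpha<4$, and for comparable dimensions, it is produced by a single large entry \cite{Sosh,ABP}. We study the competition between these effects for the matrix $X=(X_{it})\in\R^{p\times n}$ given by
\begin{equation}\label{model}
X_{it}=\sum_{k,l\in\Z}h_{kl}Z_{i-k,t-l},
\end{equation}
where $(Z_{it})$ is an iid array with generic element $Z$ and $h=(h_{kl})\neq0$ is a real filter.

For $h_{kl}=\theta_kc_l$, $\alpha<4$ and restricted growth of $p$, Pfaffel \cite{Pf} bounded the distribution of the normalized spectral norm between two Fr\'echet laws. The exact limit for $\alpha<4$, also for filters that do not factorize, was found by Davis, Mikosch and Pfaffel \cite{DMP}. Their growth conditions were relaxed in \cite{DHMX} and by Heiny and Mikosch \cite{HM}, and Basrak et al.\ \cite{BCHJ} treated $m$-dependent fields with $\alpha<4$. In all these papers the bulk of the spectrum is negligible. At $\alpha=4$ it no longer is. For that index Diaconu \cite{Dia} obtained a deformed Fr\'echet law for Wigner matrices, and Han \cite{Han} did so for sample covariance matrices with iid entries and $p$ proportional to $n$. We know of no such result for dependent entries. The theorem below provides one for the model \eqref{model}, including the cases $p/n\to0$ and $p/n\to\infty$, and covers all other tail indices as well.

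We assume that, for some $\alpha\in(0,\infty)$ and some sequence $(a_n)$,
\begin{equation}\label{tail}
nP(|Z|>a_nx)\to x^{-\alpha},\qquad x>0,
\end{equation}
that $EZ=0$ if $\alpha\geq2$, and that $EZ^2=1$ if $\alpha>2$. The filter satisfies
\begin{equation}\label{summ}
\sum_{k,l}|h_{kl}|^\delta<\infty\quad\text{for some }0<\delta<\min\{\alpha,1\}.
\end{equation}
The dimension $p=p_n\to\infty$ is such that, for some $\beta<\infty$ and $\beta'<1$,
\begin{equation}\label{growth}
p=O(n^\beta),\qquad\text{and, if $\alpha=4$,}\quad E\big(Z^4\1_{\{|Z|\leq n\}}\big)=O(p^{\beta'}).
\end{equation}
The \emph{centered sample covariance matrix} is
\[
S=XX^\T-n\mu_n\Sigma,\qquad \Sigma_{ij}=\sum_{k,l}h_{k+i-j,l}h_{kl},\qquad
\mu_n=\begin{cases}0,&\alpha<2,\\ E\big(Z^2\1_{\{|Z|\leq a_{np}\}}\big),&\alpha=2,\\ 1,&\alpha>2.\end{cases}
\]
We write $\norm{\cdot}$ for the spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\lambda_1\geq\lambda_2\geq\dots$ for the eigenvalues of a symmetric matrix. The large entries act on the scale $a_{np}^2$, and the bulk acts on the scale
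\[
b=b_n=\sqrt{p(n+p)}.
\]

To describe the limit, let $f(x,y)=|\sum_{k,l}h_{kl}e^{2\pi\ii(kx+ly)}|^2$ and fix $\rho\in[0,1]$. For functions on $\R/\Z$ put
\[
F\varphi(x)=\int_0^1f(x,y)\varphi(y)\,dy,\quad F^*\varphi(y)=\int_0^1f(x,y)\varphi(x)\,dx,\quad
\Psi(g)=(1-\rho^2)F\Big(\frac{F^*g}{1-\rho F^*g}\Big).
\]
A continuous function $g>0$ is a \emph{supersolution at level $z$} if $\rho F^*g<1$ and $1/g+\Psi(g)\leq z$ everywhere. Let $z_*$ be the infimum of the levels at which a supersolution exists. By Lemma \ref{lem:eq} below, for each $z>z_*$ there is a smallest supersolution $g_z$, and it solves
\begin{equation}\label{dyson}
1/g_z+\Psi(g_z)=z.
\end{equation}
Set $\tilde g_z=1/(1-\rho F^*g_z)$. Let $L(\varphi)$ be the operator on $\ell^2(\Z)$ with entries $\int_0^1\varphi(x)e^{2\pi\ii(j-j')x}dx$, and regard $H=(h_{kl})$ as an operator on $\ell^2(\Z)$. Denote by $\nu_1(z)\geq\nu_2(z)\geq\dots$ the squared singular values of $L(g_z)^{1/2}HL(\tilde g_z)^{1/2}$, and define
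\[
\Phi_j(w)=\inf\{z>z_*:\ w\nu_j(z)<1\},\qquad w\geq0.
\]
In particular, $\Phi_j(0)=z_*$.

\begin{theorem}\label{main}
Consider the model \eqref{model} under the assumptions \eqref{tail}--\eqref{growth}, with $EZ=0$ if $\alpha\geq2$ and $EZ^2=1$ if $\alpha>2$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$.
\begin{enumerate}
\item[(a)] If $a_{np}^2/b\to\infty$, then $a_{np}^{-2}\norm{S}\toD\Gamma_1^{-2/\alpha}\norm{H}^2$.
\item[(b)] If $a_{np}^2/b\to c\in[0,\infty)$ and $p/b\to\rho\in[0,1]$, then
\[
b^{-1}\norm{S}\toD\Phi_1\big(c\,\Gamma_1^{-2/\alpha}\big).
\]
The limiting distribution function equals $0$ for $z<z_*$ and $\exp\{-(c\nu_1(z))^{\alpha/2}\}$ for $z>z_*$. Moreover, for every fixed $K$, the vector $(\max\{b^{-1}\lambda_k(S),z_*\})_{k\leq K}$ converges in distribution to the vector of the $K$ largest of the numbers $\Phi_j(c\,\Gamma_i^{-2/\alpha})$, $i,j\geq1$.
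\end{enumerate}
\end{theorem}

Every sequence $(p_n)$ has a subsequence satisfying the conditions of (a) or of (b). Part (b) is the main new statement. At the critical index it shows that correlation makes an eigenvalue beyond the edge less likely.

\begin{corollary}\label{cor}
Assume \eqref{summ}, $EZ=0$, $EZ^2=1$ and $x^4P(|Z|>x)\to\gamma\in(0,\infty)$. Let $p\geq(\log n)^{1+\eps}$ for some $\eps>0$, and let $p/b\to\rho<1$. Then
\[
P(\norm S\leq bz)\to\exp\{-\gamma(1-\rho^2)\nu_1(z)^2\},\qquad z>z_*.
\]
The limit law has an atom at $z_*$ of mass at least $e^{-\gamma}$. The mass equals $e^{-\gamma}$ if and only if $f$ is constant and $H$ has rank one.
\end{corollary}

\begin{remark}\label{rem}
(1) The assumptions of \cite[Theorem 1]{Pf} lead to case (a). There $\norm H^2=\sum_k\theta_k^2\sum_lc_l^2$, which lies between the two constants in that theorem. For $\alpha\geq2$ our centering differs slightly from that of \cite{Pf}: we do not cut off $(\theta_k)$ in $\Sigma$, and for $\alpha=2$ we always truncate the second moment. The limit in (a) is the one known from \cite{DMP,DHMX,HM}.

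(2) For iid entries $f=1$, and \eqref{dyson} reads $z=\rho+1/\nu_1+(1-\rho^2)\nu_1$. Hence $z_*=\rho+2\sqrt{1-\rho^2}$, and $\Phi_1(w)=\rho+w+(1-\rho^2)/w$ for $w>\sqrt{1-\rho^2}$. The case $\alpha=4$, $0<\rho<1$ of this example is the setting of \cite{Han}. For independent rows $f$ depends on $y$ only. If then $\rho=0$, we get $z_*=2\norm f_{L^2}$ and
\[
\Phi_1(w)=w\norm f_{L^1}+\frac{\norm f_{L^2}^2}{w\norm f_{L^1}}\qquad\text{for }w>\norm f_{L^2}/\norm f_{L^1}.
\]

(3) A lower bound on $p$ is needed when $\alpha=4$. For iid entries with the tail of Corollary \ref{cor}, $S_{11}/\sqrt{n\log n}$ has a nondegenerate normal limit, so $b^{-1}\norm S\to\infty$ in probability if $p=o(\log n)$. We do not treat the range $p\leq(\log n)^{1+o(1)}$ for this tail.
\end{remark}

The proof relies on the universality principle of Brailovskaya and van Handel \cite{BvH}, the intrinsic freeness theorems of \cite{BBvH,BCSvH}, and Lehner's formula \cite{Leh}. The idea of resampling the large entries and then applying \cite{BvH} is taken from \cite{Han}, and the reduction of outliers to a finite matrix is standard \cite{BGN}. Up to centering, \eqref{dyson} is the equation known for the limiting spectral distribution \cite{HLN}. The definition of $z_*$ is a continuous analogue of a formula of Parmaksiz and van Handel \cite[Corollary 1.5]{PvH}. For Karamata's theorem, Potter's bounds and the limits of upper order statistics we refer to \cite{Res}. Throughout, $C$ denotes constants that do not depend on $n$, and \emph{whp} means with probability tending to one.

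\section{Finite filters and bounded noise}

We first analyze a finite filter applied to noise without large entries. This requires some properties of equation \eqref{dyson}, which hold for every $h\in\ell^1(\Z^2)$.

\begin{lemma}\label{lem:eq}
\begin{enumerate}
\item[(a)] For $z>z_*$ there is a smallest supersolution $g_z$ at level $z$. It is even, solves \eqref{dyson}, and satisfies $1/z\leq g_z\leq1/(z-z_*)$. The functions $zg_z$ and $\tilde g_z$ are nonincreasing in $z$.
\item[(b)] The number $z_*$ is continuous in $(h,\rho)\in\ell^1\times[0,1]$. On $\{z>z_*\}$, both $g_z$ and $\tilde g_z$ are continuous in $(h,\rho,z)$ for the uniform norm.
\item[(c)] For $z>z_*$, the numbers $\Phi_j(w)-z$ and $w\nu_j(z)-1$ have the same sign. Moreover, $\Phi_j(w)$ is continuous in $(h,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Small constants are supersolutions, so $0\leq z_*<\infty$. The map $\Psi$ is order preserving and convex. Hence the iterates of $g\mapsto1/(z-\Psi(g))$, started at $0$, increase and stay below every supersolution at level $z$. They are even because $f(-x,-y)=f(x,y)$. Their limit $g_z$ solves \eqref{dyson}, and it is continuous because $f$ is. If $z_*<z'<z$, then $g_z\leq g_{z'}$ by minimality, and so $1/g_z\geq z-z'+1/g_{z'}$. Together with $zg_z=(1-\Psi(g_z)/z)^{-1}$, this proves (a).

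(b) The pairs consisting of a level and a supersolution at that level form a convex set. Thus $z\mapsto g_z(x)$ is convex, and by (a) it is locally Lipschitz, uniformly in $x$.

Take two sequences of parameters $(h,\rho)$ with a common limit, with maps $\Psi_i$ and $\Psi_i'$. Let $g^i$ be uniformly bounded supersolutions at level $z$ for the first sequence, and let $0<t<1$. The denominator in $\Psi_i(tg^i)$ is at least $1-t$. Therefore $\Psi_i'(tg^i)=\Psi_i(tg^i)+o(1)\leq\Psi_i(g^i)+o(1)$, and $tg^i$ is a supersolution at level $z/t+o(1)$ for the second sequence.

Apply this to smallest supersolutions, which are bounded by (a), with either of the two sequences constant. It follows that $z_*^i\to z_*$ along every convergent sequence of parameters. It also follows that $g_{z/t^2}\leq g^i_z\leq g_{t^2z}$ for large $i$ if $t^2z>z_*$. Letting $t\uparrow1$ and using monotonicity in $z$ proves the claim for $g_z$, and hence for $\tilde g_z$.

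(c) The number $\nu_j(z)$ is monotone in $g_z$ and in $\tilde g_z$, and homogeneous of degree one in $g_z$. So $z\nu_j(z)$ is nonincreasing by (a), and $\nu_j$ is jointly continuous by (b). In particular $\nu_j(z)\to0$ as $z\to\infty$, and $\nu_j$ is strictly decreasing where it is positive. Both claims follow from this and the continuity of $z_*$.
\end{proof}

Next we restate the results on random matrices that we use. Let $Y=Y_0+\sum_{j\geq1}Y_j$ be a finite sum of real symmetric $d\times d$ matrices, $d\geq3$, where $Y_0$ is deterministic and the other summands are independent and centered. Put
\begin{gather*}
\cS(W)=E\big[(Y-Y_0)W(Y-Y_0)\big],\\
\sigma^2=\norm{\cS(I)},\qquad v^2=\sup_{\norm B_F\leq1}\operatorname{Var}\tr(BY),\qquad\bar R^2=E\max_{j\geq1}\norm{Y_j}^2.
\end{gather*}
Write the Gaussian matrix with the same mean and covariance as $Y_0+\sum_iN_iA_i$, with iid standard normal $N_i$. The \emph{free model} of $Y$ is $Y_\free=Y_0\otimes1+\sum_iA_i\otimes(\mathsf l_i+\mathsf l_i^*)$. Here the $\mathsf l_i$ are the creation operators on the full Fock space; they raise the tensor degree by one and satisfy $\mathsf l_i^*\mathsf l_j=\delta_{ij}$. Let $d_H$ denote the Hausdorff distance.

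\begin{proposition}\label{known}
With a universal constant $C$ the following hold.
\begin{enumerate}
\item[(a)] For $t\geq\log d$ and $R\geq(\bar R\sigma)^{1/2}+2\bar R$,
\[
P\Big(d_H(\spec Y,\spec Y_\free)>Ct\big((v\sigma)^{1/2}+R^{1/3}\sigma^{2/3}+R\big)\Big)\leq2de^{-t}+\bar R^2/R^2.
\]
\item[(b)] If $\norm{Y_j}\leq R$ a.s.\ for all $j\geq1$, then $E\norm{Y-Y_0}\leq C(\sigma+(v+R)\log^2d)$.
\item[(c)] $\max\spec Y_\free=\Lambda(Y):=\inf_{W>0}\lambda_1\big(Y_0+W^{-1}+\cS(W)\big)$.
\end{enumerate}
\end{proposition}

Part (a) combines the universality theorem for unbounded summands in \cite[Section 2.2.1]{BvH} with \cite[Theorem 2.2]{BCSvH} and Markov's inequality. Part (c) is \cite[Corollary 1.5]{Leh}, in the form \cite[(1.6)]{BCSvH}; by convexity, real $W$ suffice. It implies $\norm{Y_\free}\leq2\sigma$ when $Y_0=0$. Part (b) follows from this bound, the expectation bound in \cite[Section 2.3.2]{BvH}, and Young's inequality.

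Suppose that $d\leq2p^2$, $\sigma\leq p^\eta$ and $v,\bar R\leq p^{-20\eta}$ for a fixed $\eta\in(0,1/4)$. Taking $t=4\log p$ and $R=3p^{-19\eta/2}$ in (a) gives, uniformly in $Y_0$,
\begin{equation}\label{close}
P\big(d_H(\spec Y,\spec Y_\free)>p^{-2\eta}\big)=o(p^{-4\eta}).
\end{equation}

For the rest of this section, $h$ is supported in $[-m,m]^2$, $p,n\to\infty$, and $\rho_n=p/b\to\rho$. The noise $(\xi_{it})$ is iid, with a law that may depend on $n$, and for some $\kappa\in(0,1)$
\begin{equation}\label{bdd}
E\xi=0,\qquad E\xi^2=1,\qquad\xi^2\leq bp^{-\kappa},\qquad E\xi^4\leq p^{1-\kappa},\qquad n\geq p^\kappa.
\end{equation}
Let $J_1=\{1,\dots,p\}$, and let $J_2$ be a set of $n$ integers that is a union of a bounded number of intervals. With $\varkappa=n/b$, define
\[
U=b^{-1/2}\Big(\sum_{k,l}h_{kl}\xi_{i-k,t-l}\Big)_{i\in J_1,t\in J_2},\qquad A=UU^\T-\varkappa\Sigma,\qquad
M(z)=\begin{pmatrix}z+\varkappa\Sigma&-U\\-U^\T&I\end{pmatrix}.
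\]
The Schur complement of the lower right block of $M(z)$ is $z-A$. Hence, for $u=(u_1,u_2)$,
\begin{equation}\label{schur}
\langle u,M(z)^{-1}u\rangle=\norm{u_2}^2+\big\langle u_1+Uu_2,(z-A)^{-1}(u_1+Uu_2)\big\rangle.
\end{equation}
We call a bounded deterministic sequence of vectors $u\in\R^{J_1}\oplus\R^{J_2}$ \emph{local} if each $u_i$ has a bounded number of nonzero coordinates, whose distance from $\Z\setminus J_i$ tends to infinity.

\begin{proposition}\label{bulk}
Under \eqref{bdd}, $\lambda_1(A)\toP z_*$ and $\norm A\toP z_*$. For $z>z_*$ and local $u$,
\begin{equation}\label{iso}
\langle u,M(z)^{-1}u\rangle-\langle u_1,L(g_z)u_1\rangle-\langle u_2,L(\tilde g_z)u_2\rangle\toP0.
\end{equation}
\end{proposition}

\begin{proof}
Let $T_i(\varphi)$ be the restriction of $L(\varphi)$ to $J_i$. For a real symmetric matrix $W$ indexed by $J_i$, put $\widehat W(x)=|J_i|^{-1}\sum_{j,j'}W_{jj'}e^{2\pi\ii(j-j')x}$. This function is even, and $\widehat W(x)$ is the quadratic form of $W$ at a unit vector. The inverse of a compression of a positive definite operator is at most the compression of its inverse. In particular, for $\varphi>0$ and $W>0$,
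\begin{equation}\label{jensen}
T_i(\varphi)^{-1}\leq T_i(1/\varphi),\qquad1/\widehat W\leq\widehat{W^{-1}}.
\end{equation}
For even $\varphi$, the $r$-th Fourier coefficient of $\widehat{T_i(\varphi)}$ is that of $\varphi$ times $1+O(|r|/|J_i|)$. Therefore
\begin{equation}\label{fejer}
\widehat{T_i(\varphi)}=\varphi+O(\norm\varphi_\infty/|J_i|)
\end{equation}
if $\varphi$ is a trigonometric polynomial of degree at most $2m$. Since $f$ has at most this degree in each variable, \eqref{fejer} holds for every bounded even $\varphi$ once $F$ or $F^*$ is applied to both sides.

Put $\eta=\kappa/50$. Passing to subsequences, we may assume that one of the two cases below holds for all $n$. For a given $z>z_*$ we may also assume that $\langle u_1,L(g_z)u_1\rangle+\langle u_2,L(\tilde g_z)u_2\rangle$ has a limit $Q$.

\medskip\noindent\emph{Case 1: $n\leq p^{1+\eta}$.}
Let $\eps=p^{-2\eta}$ and $Y(z)=-M(z)$. We have $\varkappa\leq p^{\eta/2}$, so $(1+\varkappa)\eps\to0$, and $|J_i|\geq p^{50\eta}$. The matrix $Y(z)$ has one independent summand for each noise variable, and
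\[
\sigma^2=O(1+\varkappa),\qquad v=O(b^{-1/2}),\qquad\bar R=O(p^{-\kappa/2}).
\]
Thus \eqref{close} applies. Let $W$ be symmetric with diagonal blocks $W_1,W_2$ and lower left block $W_{21}$. Since $f/b$ is the spectral density of the entries of $U$, we have $\Sigma=T_1(F1)$, $E[UW_2U^\T]=\varkappa T_1(F\widehat W_2)$ and $E[U^\T W_1U]=\rho_nT_2(F^*\widehat W_1)$. The matrix $bE[UW_{21}U]$ is a fixed finite linear combination of shifted copies of $W_{21}^\T$. Consequently,
\begin{equation}\label{cov}
\begin{gathered}
EY(z)+\cS(W)=-\big(T_1(\phi_1)\oplus T_2(\phi_2)\big)+O(\norm W/b),\\
\phi_1=z-\varkappa F(\widehat W_2-1),\qquad\phi_2=1-\rho_nF^*\widehat W_1.
\end{gathered}
\end{equation}
As $\varkappa\rho_n=1-\rho_n^2$, the map $\Psi$ for the parameter $\rho_n$ is $\Psi_n(g)=\varkappa F\big((1-\rho_nF^*g)^{-1}-1\big)$. We claim the following for fixed $\vartheta\geq0$.
\begin{itemize}
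\item[(U)] If $z>z_*$ and $\vartheta Q<1$, then $\Lambda(Y(z)+\vartheta uu^\T)\leq\eps$ for large $n$.
\item[(L)] If $\Lambda(Y(z)+\vartheta uu^\T)\leq\eps$ for infinitely many $n$, then $z\geq z_*$. If moreover $z>z_*$, then $\vartheta Q\leq1$.
\end{itemize}

To prove (U), let $g,\tilde g$ be the functions $g_z,\tilde g_z$ for the parameter $\rho_n$, and let $W^0=T_1(g)\oplus T_2(\tilde g)$. By \eqref{dyson} and \eqref{fejer}, the functions in \eqref{cov} that belong to $W^0$ are $\phi_1=1/g+o(\eps)$ and $\phi_2=1/\tilde g+o(\eps)$. So \eqref{jensen} gives $EY(z)+(W^0)^{-1}+\cS(W^0)\leq o(\eps)$. By Lemma \ref{lem:eq}(b), $\vartheta\langle u,W^0u\rangle\to\vartheta Q<1$. Hence $W=((W^0)^{-1}-\vartheta uu^\T)^{-1}$ is positive definite and equals $W^0+ww^\T$ for a bounded vector $w$. Since $\norm{\cS(ww^\T)}\leq v^2\norm w^2=o(\eps)$, this $W$ proves (U).

To prove (L), take $W$ with value at most $2\eps$ in the definition of $\Lambda$, and replace it by the smaller matrix $(W^{-1}+\eps)^{-1}$. Then $\norm W\leq1/\eps$, and \eqref{cov} yields
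\begin{equation}\label{lower}
\vartheta uu^\T+W^{-1}\leq T_1(\phi_1)\oplus T_2(\phi_2)+4\eps.
\end{equation}
Drop $\vartheta uu^\T$, pass to the diagonal blocks, and use \eqref{jensen} and \eqref{fejer}. This gives
\begin{equation}\label{symb}
1/\widehat W_i\leq\phi_i+5\eps,\qquad i=1,2.
\end{equation}
Let $g=\widehat W_1/(1+5\eps)$. For $i=2$, \eqref{symb} says that $\rho_nF^*g<1$ and $(1+5\eps)\widehat W_2\geq(1-\rho_nF^*g)^{-1}$. Since $\varkappa\eps\to0$, it follows that
\[
(1+5\eps)\phi_1\leq z-\Psi_n(g)+o(1).
\]
Now \eqref{symb} for $i=1$ shows that $g$ is a supersolution at level $z+o(1)$ for the parameter $\rho_n$. Lemma \ref{lem:eq}(b) gives $z\geq z_*$.

If $z>z_*$, then $g$ dominates the smallest supersolution at its level. By Lemma \ref{lem:eq} we obtain $\phi_1\leq1/g_z+o(1)$ and $\phi_2\leq1/\tilde g_z+o(1)$. So \eqref{lower} implies
\[
\vartheta uu^\T\leq T_1(1/g_z)\oplus T_2(1/\tilde g_z)+o(1).
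\]
Test this inequality on the restriction of $(L(g_z)u_1,L(\tilde g_z)u_2)$ to $J_1$ and $J_2$. Since $u$ is local, the restriction changes this vector by $o(1)$ in $\ell^2$. The result is $\vartheta Q^2\leq Q$, which proves (L).

We now combine the two claims with \eqref{close} and Proposition \ref{known}(c), first for $\vartheta=0$. If $z>z_*$, then $M(z)\geq-2\eps$ whp. This means $UU^\T\leq(1+2\eps)(z+2\eps+\varkappa\Sigma)$, so $A\leq z+o(1)$. If $z<z_*$, then whp $M(z)$ has a negative eigenvalue, so $\lambda_1(A)>z$. Thus $\lambda_1(A)\toP z_*$.

Let $z>z_*$. Then whp $M(z)>0$ and, by \eqref{schur}, $\norm{M(z)^{-1}}\leq C(1+\varkappa)=o(1/\eps)$. If $\vartheta Q<1$, then whp $\vartheta uu^\T\leq M(z)+2\eps\leq(1+o(1))M(z)$, that is, $\vartheta\langle u,M(z)^{-1}u\rangle\leq1+o(1)$. If $\vartheta Q>1$, then whp the inequality $\vartheta uu^\T\leq M(z)$ fails, that is, $\vartheta\langle u,M(z)^{-1}u\rangle>1$. This proves \eqref{iso}.

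It remains to bound the smallest eigenvalue of $A$. Write $U=\sum_j\xi_jB_j$ with deterministic $B_j$, where $j$ runs over the relevant sites of $\Z^2$. In the free model $U$ is replaced by $\mathsf c+\mathsf a$, where $\mathsf c=\sum_jB_j\otimes\mathsf l_j$ and $\mathsf a=\sum_jB_j\otimes\mathsf l_j^*$. Since $\mathsf a\mathsf a^*=\varkappa\Sigma\otimes1$, the matrix $A$ is replaced by
\[
\mathsf A=\mathsf c\mathsf c^*+\mathsf c\mathsf a^*+\mathsf a\mathsf c^*.
\]
Conjugate with the unitary operator that multiplies tensors of degree $k$ by $\ii^k$. This fixes the first term and changes the sign of the other two. Hence $-\mathsf A$ is unitarily equivalent to $\mathsf A-2\mathsf c\mathsf c^*\leq\mathsf A$. By (U) with $\vartheta=0$ we have $\mathsf A\leq z_*+o(1)$, and therefore $\norm{\mathsf A}\leq z_*+o(1)$.

Fix $z>z_*$. Formula \eqref{schur} for the free model shows that $\|Y(-z')_\free^{-1}\|\leq C(1+\varkappa)=o(1/\eps)$, uniformly in $z'\geq z$. Suppose that $A$ has an eigenvalue $-z''\leq-z$. Then $z''\leq\varkappa\norm\Sigma$, and $Y(-z'')$ is singular. So $Y(-z')$ has an eigenvalue in $[-\eps,\eps]$ for one of the $O(p^{3\eta})$ points $z'\in\{z,z+\eps,\dots\}$ not exceeding $\varkappa\norm\Sigma$. By \eqref{close} and a union bound, this has probability $o(1)$.

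\medskip\noindent\emph{Case 2: $n>p^{1+\eta}$.}
Here $\varkappa$ may be too large for the preceding argument, so we apply Proposition \ref{known} to the centered matrix directly. We have $\rho=0$, $\Psi=FF^*$, $\tilde g_z=1$ and $b^2=np(1+O(p^{-\eta}))$. Since $E\norm{Uu_2}^2=O(p/b)\to0$, formula \eqref{schur} allows us to take $u_2=0$.

Let $\ell=\lceil\log p\rceil$. Let $J''$ consist of those $t\in J_2$ whose residue modulo $\ell$ is less than $2m$, and let $J'=J_2\setminus J''$. Split $A=\sum_t(U_tU_t^\T-\Sigma/b)$ accordingly as $A'+A''$, where $U_t$ are the columns of $U$. After grouping the terms by the value of $\lfloor t/\ell\rfloor$, each of $A'$ and $A''$ is a sum of independent centered matrices. For both sums, Rosenthal's inequality and \eqref{bdd} give
\[
\bar R^q\leq C\ell^qnb^{-q}\big(p^q+pE\xi^{2q}\big)\leq C\ell^q\big(n(p/n)^{q/2}+p^{1-\kappa(q-2)}\big)\leq C\ell^q/p
\]
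for a sufficiently large fixed integer $q$. If $\norm B_F\leq1$, then $\tr(BA')$ is a centered quadratic form in the noise whose matrix has squared Frobenius norm at most $Cn/b^2$. The same holds for $A''$. Hence $v^2\leq CE\xi^4/p\leq Cp^{-\kappa}$ for both sums.

Let $f_r(x)=\int_0^1f(x,y)e^{2\pi\ii ry}dy$ and $C_r=bE[U_{t+r}U_t^\T]=T_1(f_r)$, which vanishes for $|r|>2m$. With the $B_j$ restricted to the columns in $J'$,
\[
E[A'WA']=\frac1{b^2}\sum_{t,t'\in J'}\Big(C_{t-t'}\tr(WC_{t'-t})+C_{t-t'}WC_{t-t'}\Big)+(E\xi^4-3)\sum_jB_jB_j^\T WB_jB_j^\T.
\]
The terms $C_{t-t'}WC_{t-t'}$ contribute $O(\norm W/p)$. The last term is $O(p^{-\kappa}\norm W)$, because $\norm{B_j}^2\leq C/b$ and $\sum_jB_jB_j^\T\leq Cn/b$. Each difference $r$ with $|r|\leq2m$ occurs $n(1+O(1/\ell))$ times. Moreover, $\tr(WC_{-r})=p\int f_{-r}\widehat W$ and $\sum_rf_r(x)f_{-r}(x')=\int f(x,y)f(x',y)\,dy$. Thus
\[
E[A'WA']=T_1(\Psi(\widehat W))+O(\norm W/\ell).
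\]
The same computation gives $\sigma^2=O(1/\ell)$ for $A''$. So \eqref{close} holds for both sums, with a smaller exponent in place of $\eta$. In particular $\norm{A''}\toP0$.

Now put $\eps=\ell^{-1/3}$ and $Y(z)=A'-z$. Then \eqref{cov} holds without the second block, with $\phi_1=z-\Psi(\widehat W)$ and with error $O(\norm W/\ell)$. This error is $o(\eps)$ whenever $\norm W\leq1/\eps$. Claim (U) follows as before from $W^0=T_1(g_z)$. In the proof of (L), inequality \eqref{symb} now states directly that $g=\widehat W$ is a supersolution at level $z+5\eps$, and the remaining steps are unchanged. The deductions of Case 1, with $z-A'$ in place of $M(z)$, give $\lambda_1(A')\toP z_*$ and $\langle u_1,(z-A')^{-1}u_1\rangle\toP Q$. Finally, $-A'$ has the same map $\cS$ and the same parameters as $A'$, so $\lambda_1(-A')\toP z_*$ as well.
\end{proof}

\section{Proof of the theorem}

We first let $\alpha\geq2$ and put $s=\max\{b,a_{np}^2\}$. After separating the large noise variables from the others, we show that
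\begin{itemize}
\item[(i)] the filter can be replaced by a finite one,
\item[(ii)] all but a fixed number of the large noise variables can be removed,
\item[(iii)] the largest eigenvalues of the remaining matrix have the asserted limits.
\end{itemize}

For some $\kappa\in(0,1)$ and all large $n$,
\begin{equation}\label{four}
n\geq p^\kappa,\qquad(n+p)E\big(Z^4\1_{\{Z^2\leq s\}}\big)\leq s^2p^{-\kappa}.
\end{equation}
Indeed, the first bound follows from \eqref{growth}. For $\alpha<4$, Karamata's theorem bounds the truncated moment by $Cs^2/(np)$. For $\alpha\geq4$ it suffices to bound it by $p^{1-\kappa}$, since $s^2\geq p(n+p)$. This is clear for $\alpha>4$. For $\alpha=4$ it follows from \eqref{growth} if $p\leq n$, and from the slow variation of the truncated moment if $p>n$.

Let $\omega=\kappa/(10(\alpha+1))$ and $\tau=s^{1/2}p^{-\omega}$. Then $\tau\to\infty$, and Potter's bounds give
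\[
N:=npP(|Z|>\tau)\leq Cp^{\kappa/10},\qquad\text{so that}\quad N^2(1/n+1/p)\to0.
\]
Let $\chi_{it}=\1_{\{|Z_{it}|>\tau\}}$, and let $(Z^\circ_{it})$ be an independent iid array with the law of $Z$ given $|Z|\leq\tau$. The array $\bar Z=(1-\chi)Z+\chi Z^\circ$ is iid with that law, and it is independent of the array $\chi Z$. We decompose
\[
Z_{it}=\xi_{it}+\bar\mu+D_{it},\qquad\bar\mu=E\bar Z_{11},\quad\xi=\bar Z-\bar\mu,\quad D=\chi(Z-Z^\circ).
\]
Put $\varsigma^2=E\xi^2$ and $m_4=E\xi^4$. By \eqref{four}, $EZ=0$ and Karamata's theorem,
\begin{equation}\label{mom}
|\xi|\leq2\tau,\qquad(n+p)m_4\leq Cs^2p^{-\kappa},\qquad|\bar\mu|\leq\frac{C\tau N}{np},\qquad n|\varsigma^2-\mu_n|\leq\frac{CsN}p=o(s).
\end{equation}
If $\alpha>2$, then $\varsigma\to1$. If $\alpha=2$, then $\varsigma^2=(np)^{o(1)}$, $a_{np}^2=(np)^{1+o(1)}$ and $b\leq2np/\sqrt n$. By \eqref{growth}, $\alpha=2$ therefore belongs to case (a), and $s=a_{np}^2$ for large $n$, as used in the last bound of \eqref{mom}. Altogether, $p\varsigma^2\leq b\varsigma^2\leq Cs$ always, and $b\varsigma^2=o(s)$ in case (a).

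For $\iota=(k,l)$ let $Z^\iota=(Z_{i-k,t-l})_{1\leq i\leq p,1\leq t\leq n}$, and similarly for the other arrays. Let $\cK$ be a random set of columns, independent of $\xi$, with $E|\cK|^2\leq Cp^{\kappa/5}$. The submatrix $\xi^\iota_\cK$ formed by these columns satisfies
\[
E\norm{(\xi^\iota_\cK)^\T\xi_\cK^\iota-p\varsigma^2I}_F^2\leq pm_4E|\cK|^2=o(s^2).
\]
Hence
\begin{equation}\label{few}
E\norm{\xi^\iota_\cK}^2\leq p\varsigma^2+o(s).
\end{equation}

\medskip\noindent(i). Let $I^{\iota\iota'}$ be the $p\times p$ matrix with entries $\1_{\{l=l',\,i-k=j-k'\}}$, so that $\Sigma=\sum_{\iota,\iota'}h_\iota h_{\iota'}I^{\iota\iota'}$.

\begin{lemma}\label{apriori}
Uniformly in $\iota,\iota'\in\Z^2$,
\begin{align}
E\big\|\xi^\iota(\xi^{\iota'})^\T-n\varsigma^2I^{\iota\iota'}\big\|&\leq Cb\varsigma^2+o(s),\label{ap1}\\
E\big\|Z^\iota(Z^{\iota'})^\T-n\mu_nI^{\iota\iota'}\big\|^\delta&\leq Cs^\delta.\label{ap2}
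\end{align}
\end{lemma}

\begin{proof}
Let $\Xi,\Xi'$ be independent $2p\times n$ matrices of iid copies of $\xi$, and let $\Delta=E\|\Xi\Xi^\T-n\varsigma^2I\|$. Consider the squared lengths of all rows and columns of $\Xi$. By Rosenthal's inequality, the sum of their $q$-th absolute central moments is at most
\[
Cnpm_4\big(((n+p)m_4)^{q/2-1}+\tau^{2q-4}\big).
\]
By \eqref{mom}, this is $o(s^q)$ for large fixed $q$. So the diagonal contributes $o(s)$ to $\Delta$, and the columns satisfy $E\max_t\norm{\Xi_t}^2\leq Cs$.

The off-diagonal part of $\Xi\Xi^\T$ is four times the average of $\Pi\,\Xi\Xi^\T(I-\Pi)$ over all coordinate projections $\Pi$. Its expected norm is therefore at most $4E\|\Xi\Xi'^\T\|$. Given $\Xi'$, apply Proposition \ref{known}(b) to the symmetric dilation of $\Xi\Xi'^\T$. Here $d=4p$, and
\[
\sigma\leq C\varsigma\sqrt p\norm{\Xi'},\qquad v\leq C\varsigma\norm{\Xi'},\qquad R=2\tau\max_t\norm{\Xi_t'}.
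\]
Since $\tau\sqrt s\log^2p=o(s)$, we get $\Delta\leq C\varsigma\sqrt p\,(n\varsigma^2+\Delta)^{1/2}+o(s)$. Hence $\Delta\leq Cb\varsigma^2+o(s)$.

If $l=l'$, the matrix in \eqref{ap1} is distributed as a submatrix of $\Xi\Xi^\T-n\varsigma^2I$. If $l\neq l'$, split the sum over the columns $t$ according to the parity of $\lfloor t/|l-l'|\rfloor$. Each part is a product of two independent matrices with iid entries and inner dimension at most $n$. By Jensen's inequality, its expected norm is at most that of an off-diagonal $p\times p$ block of $\Xi\Xi^\T$, and so at most $\Delta$. This proves \eqref{ap1}.

Let $D'$ retain those entries of $D^\iota$ that share a row or a column with another nonzero entry. Then $\norm{D^\iota}\leq\max_{i,t}|D^\iota_{it}|+\norm{D'}_F$. As $2\delta<\alpha$ and $|D|\leq2\chi|Z|$, Karamata's theorem gives
\[
E\max_{i,t}|D^\iota_{it}|^{2\delta}\leq Cs^\delta,\qquad
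E\norm{D'}_F^{2\delta}\leq(n+p)N\,E|D_{11}|^{2\delta}\leq CN^2(1/n+1/p)\tau^{2\delta}.
\]
Thus $E\norm{D^\iota}^{2\delta}\leq Cs^\delta$. Next, $\|\xi^\iota(D^{\iota'})^\T\|\leq\|\xi^\iota_\cK\|\,\|D^{\iota'}\|$, where $\cK$ is the set of nonzero columns of $\chi^{\iota'}$. Since $E|\cK|^2\leq N+N^2$, \eqref{few} and the Cauchy--Schwarz inequality bound the $\delta$-th moment of this product by $Cs^\delta$. Finally, the matrix with all entries equal to $\bar\mu$ has norm at most $C\tau N/\sqrt{np}=o(\sqrt{s/n})$, whereas $E\norm{\xi^\iota}_F^2\leq Cns$. So all products involving $\bar\mu$ have $\delta$-th moment $o(s^\delta)$. Together with \eqref{ap1} and \eqref{mom}, this proves \eqref{ap2}.
\end{proof}

Let $S^{(m)}$ be the matrix $S$ for the filter restricted to $[-m,m]^2$. By \eqref{summ}, the series \eqref{model} converges absolutely a.s. Since $x\mapsto x^\delta$ is subadditive, \eqref{ap2} gives
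\begin{equation}\label{step1}
E\big\|S-S^{(m)}\big\|^\delta\leq Cs^\delta\sum_{\iota\notin[-m,m]^2}|h_\iota|^\delta,
\end{equation}
with $C$ independent of $m$.

\medskip\noindent(ii). In this step and the next, $h$ is supported in $[-m,m]^2$. Let $\zeta_1,\zeta_2,\dots$ be the entries of $\chi Z$ in the rectangle $[1-m,p+m]\times[1-m,n+m]$, ordered by decreasing modulus, with ties broken at random. Their positions $(i_j,t_j)$ form a uniformly random ordering of the rectangle, and values and positions are independent of $\xi$. Since $\tau^2=o(s)$, we have for every $r$
\begin{equation}\label{order}
s^{-1}(\zeta_j^2)_{j\leq r}\toD c'\big(\Gamma_j^{-2/\alpha}\big)_{j\leq r},\qquad c'=\lim a_{np}^2/s\leq1.
\end{equation}
Let $X^\xi=\sum_\iota h_\iota\xi^\iota$, let $H_j=(h_{i-i_j,t-t_j})_{i,t}\in\R^{p\times n}$, and put
\[
X_r=X^\xi+\sum_{j\leq r}\zeta_jH_j,\qquad S_r=X_rX_r^\T-n\varsigma^2\Sigma.
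\]
Whp no two nonzero entries of $\chi$ in the rectangle share a row or a column, because $N^2(1/n+1/p)\to0$. On this event,
\[
\Big\|\sum_{j\leq r}\zeta_jH_j\Big\|\leq C|\zeta_1|,\qquad\Big\|\sum_\iota h_\iota D^\iota-\sum_{j\leq r}\zeta_jH_j\Big\|\leq C(|\zeta_{r+1}|+\tau),
\]
with $C$ independent of $r$. Both matrices vanish outside the set $\cK$ of columns within distance $m$ of a nonzero entry of $\chi$ in the rectangle, and \eqref{few} applies to this set. The terms involving $\bar\mu$ and $\mu_n-\varsigma^2$ are $o_P(s)$, as in step (i). Therefore, whp,
\[
\norm{S-S_r}\leq C(|\zeta_{r+1}|+\tau)\big(\|X^\xi_\cK\|+|\zeta_1|+\tau\big)+o_P(s).
\]
By \eqref{few} and \eqref{order},
\begin{equation}\label{step2}
\lim_{r\to\infty}\limsup_{n\to\infty}P(\norm{S-S_r}>xs)=0\qquad\text{for all }x>0.
\end{equation}

\medskip\noindent(iii). Fix $r$. Whp the rows $i_1,\dots,i_r$ are at distance at least $\sqrt p$ from each other and from $\Z\setminus[1,p]$. The same holds for the columns $t_1,\dots,t_r$, with $n$ in place of $p$. We call such positions \emph{separated}.

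In case (a) we have $b\varsigma^2=o(s)$. Then \eqref{ap1} and \eqref{few} give $S_r=\sum_{j\leq r}\zeta_j^2H_jH_j^\T+o_P(s)$. For separated positions the sum is block diagonal, with norm $\zeta_1^2\norm H^2$. Hence $a_{np}^{-2}\norm{S_r}\toD\Gamma_1^{-2/\alpha}\norm H^2$.

In case (b) we have $\alpha>2$, $\varsigma\to1$ and $s\leq Cb$. By \eqref{mom}, the noise $\xi/\varsigma$ satisfies \eqref{bdd} with $\omega$ in place of $\kappa$. We condition on the $\zeta_j$ and their positions. By their independence from $\xi$ and by \eqref{order}, it is enough to find the limits in probability for deterministic separated positions and deterministic values with $\zeta_j^2/b\to w_j$. In the notation of Section 2, with $J_2=\{1,\dots,n\}$,
\[
A_r:=\frac{S_r}{\varsigma^2b}=(U+B)(U+B)^\T-\varkappa\Sigma,\qquad B=\sum_{j\leq r}\frac{\zeta_j}{\varsigma\sqrt b}H_j.
\]
Let $U'$ be $U$ without the boundedly many columns in which $B$ is nonzero. Then $A_r\geq U'U'^\T-\varkappa\Sigma$. Proposition \ref{bulk}, applied to the remaining columns, yields $\lambda_1(A_r)\geq z_*-o_P(1)$ and $\lambda_p(A_r)\geq-z_*-o_P(1)$. Thus
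\begin{equation}\label{normtop}
\norm{A_r}=\max\{\lambda_1(A_r),z_*\}+o_P(1).
\end{equation}

Take $z>z_*$ different from all $\Phi_j(w_i)$, and put $\tilde B=\left(\begin{smallmatrix}0&B\\B^\T&0\end{smallmatrix}\right)$. By taking a Schur complement, the number of eigenvalues of $A_r$ above $z$ equals the number of negative eigenvalues of $M(z)-\tilde B$. Whp $M(z)>0$, and then this is the number of eigenvalues of $M(z)^{-1}\tilde B$ above $1$.

The nonzero eigenvalues of this product do not change if both factors are restricted to the $2r$ blocks of coordinates $i_j+[-m,m]$ and $t_j+[-m,m]$. By \eqref{iso}, polarization and the Riemann--Lebesgue lemma, the restriction of $M(z)^{-1}$ converges in probability to a block diagonal matrix. Its first $r$ blocks are the restriction of $L(g_z)$ to $[-m,m]$, and its last $r$ blocks are the restriction of $L(\tilde g_z)$. So, apart from zeros, the eigenvalues of the product converge to the numbers $\pm(w_i\nu_j(z))^{1/2}$. By Lemma \ref{lem:eq}(c), whp
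\[
\#\{k:\lambda_k(A_r)>z\}=\#\{(i,j):i\leq r,\ j\geq1,\ \Phi_j(w_i)>z\}.
\]
Only finitely many $z>z_*$ were excluded. Hence $\max\{\lambda_k(A_r),z_*\}$ converges in probability to the $k$-th largest of the numbers $\Phi_j(w_i)$, $i\leq r$, $j\geq1$.

The numbers $\Phi_j(c\,\Gamma_i^{-2/\alpha})$ are nonincreasing in $i$ and in $j$, so the $K$ largest are found among those with $i,j\leq K$. In view of \eqref{order} and \eqref{normtop}, the convergence statements of the theorem therefore hold for $S_r$ whenever $r\geq K$. Weyl's inequality, \eqref{step2} and \cite[Theorem 3.2]{Bil} transfer them to $S$ for every finite filter. The limits are continuous in $h\in\ell^1$ by Lemma \ref{lem:eq}. The same argument with \eqref{step1} thus gives the result for every filter satisfying \eqref{summ}. The formula for the distribution function follows from Lemma \ref{lem:eq}(c). This proves Theorem \ref{main} for $\alpha\geq2$.

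\begin{proof}[Proof of Theorem \ref{main} for $\alpha<2$]
Write $a=a_{np}$. Since $a^2/(np)\to\infty$, only case (a) occurs, and $\norm S=\norm X^2$. By Karamata's theorem,
\[
E\norm{Z^\iota}_F^\delta\leq\big(npE(Z^2\1_{\{|Z|\leq a\}})\big)^{\delta/2}+npE\big(|Z|^\delta\1_{\{|Z|>a\}}\big)\leq Ca^\delta.
\]
As in \eqref{step1}, this reduces the claim to finite filters. Define $\zeta_j$ and $H_j$ as in step (ii), with $Z$ in place of $\chi Z$, and fix $x>0$. On the event $\{|\zeta_{r+1}|\leq xa\}$,
\[
\Big\|X-\sum_{j\leq r}\zeta_jH_j\Big\|^2\leq C\sum_{i,t}Z_{it}^2\1_{\{|Z_{it}|\leq xa\}},
\]
where the sum runs over the rectangle. For large $n$ the right-hand side has mean at most $Cx^{2-\alpha}a^2$. The limiting probability of the event tends to one as $r\to\infty$. For separated positions, $\|\sum_{j\leq r}\zeta_jH_j\|=|\zeta_1|\norm H$. Letting $n\to\infty$, then $r\to\infty$, and then $x\to0$ gives $\norm X=|\zeta_1|\norm H+o_P(a)$, and the claim follows.
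\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\bar\rho=\sqrt{1-\rho^2}>0$. The truncated moment in \eqref{growth} is $O(\log n)$, and $a_{np}^2\sim\sqrt{\gamma np}$. So Theorem \ref{main}(b) applies with $c=\bar\rho\sqrt\gamma$. This gives the distribution function, and the mass at $z_*$ is $\exp\{-\gamma\bar\rho^2\nu_1(z_*+)^2\}$.

Let $z_*<z'<z$ and $\psi=g_{z'}-g_z$, which is strictly positive. Subtracting the two equations \eqref{dyson} gives
\[
\frac\psi{g_z^2}\geq\frac1{g_z}-\frac1{g_{z'}}\geq\Psi(g_{z'})-\Psi(g_z)=\bar\rho^2F(\tilde g_z\tilde g_{z'}F^*\psi)\geq\bar\rho^2F(\tilde g_z^2F^*\psi).
\]
The operator $\mathcal B_z\varphi=\bar\rho^2g_zF(\tilde g_z^2F^*(g_z\varphi))$ has a symmetric nonnegative kernel, and we have just shown that $\mathcal B_z(\psi/g_z)\leq\psi/g_z$. By Schur's test, its norm on $L^2$ is at most one. Let $\varphi_z=\bar\rho\,\tilde g_zF^*g_z$. Then $\norm{\varphi_z}_{L^2}^2=\langle1,\mathcal B_z1\rangle\leq1$. Since $g_z$ and $\tilde g_z$ are even,
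\begin{equation}\label{trace}
\bar\rho\sum_j\nu_j(z)=\bar\rho\tr\big(L(g_z)HL(\tilde g_z)H^\T\big)=\bar\rho\iint f(x,y)g_z(x)\tilde g_z(y)\,dx\,dy=\int\varphi_z\leq1.
\end{equation}
Hence the mass is at least $e^{-\gamma}$.

Suppose that equality holds, so that $\bar\rho\nu_1(z)\to1$ as $z\downarrow z_*$. By \eqref{trace}, $\nu_2(z)\to0$. Since $\nu_2$ is nonincreasing, it vanishes identically, and $H$ has rank one. Also $\int\varphi_z\to1$. Hence $\varphi_z\to1$ in $L^2$, and then $\mathcal B_z1\to1$ in $L^2$. It follows that $\tilde g_z=1+\rho\varphi_z/\bar\rho$ tends in $L^2$ to the constant $\tilde g=1+\rho/\bar\rho$, and that $1/g_z=z-\bar\rho F\varphi_z$ tends uniformly to $z_*-\bar\rho F1$. Passing to the limit in $(\mathcal B_z1)/g_z=\bar\rho F(\tilde g_z\varphi_z)$ gives
\[
z_*-\bar\rho F1=\bar\rho\,\tilde g\,F1.
\]
So $F1$ is a positive constant, and $g_z$ tends uniformly to a positive constant. Now $\varphi_z\to1$ shows that $F^*1$ is constant too. As $H$ has rank one, $f$ is a product of a function of $x$ and a function of $y$. Therefore $f$ is constant.

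Conversely, let $f$ be constant and $H$ of rank one. Scaling $h$ does not change the mass of the atom, so we may take $f=1$. Then $\nu_1=g_z\tilde g_z$ is the same function as for iid entries, and Remark \ref{rem}(2) gives $\nu_1(z_*+)=1/\bar\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABP} A.~Auffinger, G.~Ben~Arous and S.~P\'ech\'e. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 589--610.

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023), 419--487.

\bibitem{BCSvH} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

\bibitem{BCHJ} B.~Basrak, Y.~Cho, J.~Heiny and P.~Jung. Extreme eigenvalue statistics of $m$-dependent heavy-tailed matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57 (2021). arXiv:1910.08511.

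\bibitem{BGN} F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111 (2012), 120--135.

\bibitem{Bil} P.~Billingsley. \emph{Convergence of probability measures}, second edition. Wiley, New York, 1999.

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024), 1734--1838. arXiv:2201.05142.

\bibitem{CP} B.~B. Chen and G.~M. Pan. Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. \emph{Bernoulli} 18 (2012), 1405--1420.

\bibitem{DHMX} R.~A. Davis, J.~Heiny, T.~Mikosch and X.~Xie. Extreme value analysis for the sample autocovariance matrices of heavy-tailed multivariate time series. \emph{Extremes} 19 (2016), 517--547.

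\bibitem{DMP} R.~A. Davis, T.~Mikosch and O.~Pfaffel. Asymptotic theory for the sample covariance matrix of a heavy-tailed multivariate time series. \emph{Stochastic Process. Appl.} 126 (2016), 767--799.

\bibitem{Dia} S.~Diaconu. More limiting distributions for eigenvalues of Wigner matrices. \emph{Ann. Probab.} 51 (2023), 774--804.

\bibitem{HLN} W.~Hachem, P.~Loubaton and J.~Najim. The empirical eigenvalue distribution of a Gram matrix: from independence to stationarity. \emph{Markov Process. Related Fields} 11 (2005), 629--648.

\bibitem{Han} Y.~Han. Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime. arXiv:2402.05590.

\bibitem{HM} J.~Heiny and T.~Mikosch. Large sample autocovariance matrices of linear processes with heavy tails. \emph{Stochastic Process. Appl.} 141 (2021). arXiv:2001.05056.

\bibitem{Leh} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121 (1999), 453--486.

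\bibitem{PvH} E.~Parmaksiz and R.~van Handel. Computing extreme singular values of free operators. arXiv:2510.23987.

\bibitem{PS} D.~Paul and J.~W. Silverstein. No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. \emph{J. Multivariate Anal.} 100 (2009), 37--57.

\bibitem{Pf} O.~Pfaffel. On the spectral norm of large heavy-tailed random matrices with strongly dependent rows and columns. arXiv:1211.7221.

\bibitem{Res} S.~I. Resnick. \emph{Extreme values, regular variation and point processes}. Springer, New York, 2008.

\bibitem{Sosh} A.~Soshnikov. Poisson statistics for the largest eigenvalues in random matrix ensembles. In \emph{Mathematical physics of quantum mechanics}, Lecture Notes in Phys. 690, 351--364. Springer, Berlin, 2006.

\bibitem{YBK} Y.~Q. Yin, Z.~D. Bai and P.~R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78 (1988), 509--521.

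\end{thebibliography}

\end{document}
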